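# COMPUTING THE MODE ORACLE IN RLVR: PRIOR CORRECTION OVER EXPONENTIALLY MANY MODES UNDER LOW-RANK OR REWRITING CONDITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reinforcement learning with verifiable rewards (RLVR) can be steered toward the uniform allocation over correct reasoning modes if an oracle supplies the probability of each rollout's mode. We compute this probability at polynomial cost in two settings, even when the number of modes is exponential in the response length $H$. In the first, an exact judge compares single reasoning steps, and the dependence of future meaning on past phrasing has width at most $\kappa$, as it does when its rank is at most $\kappa$. Then $O(\kappa H^2/\delta^2)$ sampled steps give mean relative error $\delta$, which is optimal among sample-based methods for large $\kappa$ and small $\delta$. In the second, there are no labels. Modes are nearly closed, rapidly mixing classes of a reversible rewriting chain, and fixing a prefix leaves polynomially many slow directions. With exact KL-regularized steps, the estimates yield near-uniform coverage under the low-rank or the rewriting condition. They also remove the response-to-mode residual from the stationarity bound for prior-corrected policy gradients, provided the conditions hold along training. Finally, we give instances on which rewriting achieves near-uniform coverage at polynomial cost, while independent base-policy rollouts with a perfect same-mode judge require exponential cost.

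## 1 INTRODUCTION

A verifier says whether a response is correct, but not whether its reasoning is rare. *Prior Locking in RLVR* (Anonymous, n.d.) makes the consequence precise: exact KL-regularized policy improvement never changes the relative probabilities of correct modes. That work also gives a remedy. Multiplying the reward of mode $m$ by a decreasing function $\phi(q(m))$ of its current probability drives the allocation to uniform.

The remedy needs $q(m)$, which is a sum over every phrasing of the mode. What can be read from a response $y$ is its surprisal,

$$-\log\pi(y)=\log\frac1{q(m(y))}+\log\frac1{\rho(y)},\tag{1}$$

where $\rho(y)$ is the probability of $y$ within its mode. The practical method of Anonymous (n.d.), PC-RLVR, uses the standardized left side in place of the first term on the right. Its guarantee therefore retains a structural residual. The usual alternative is to cluster a rollout group and count. A group of size $N$ cannot resolve probabilities far below $1/N$, and a solution with many independent choices has exponentially many modes.

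In this work, we separate the two terms of (1) without clustering rollouts. We follow one rollout from left to right with a population of alternatives, record the fraction that agrees with it at each position, and multiply the fractions. When the alternatives are fresh continuations compared by meaning, the product estimates $q(m)$. When they are rewritings compared token by token, it estimates $\rho(y)$, and no labels are needed.

The estimator is a particle filter. The difficulty is that the population can permanently lose a phrasing that later matters, so its errors need not be forgotten. We show that the resulting errors nevertheless add up only linearly in KL divergence.

Our main contributions are:

- With an exact step judge and a policy of width $\kappa$, the sample complexity of a rollout's mode probability is $\Theta(\kappa H^2/\delta^2)$ for large $\kappa$ and small $\delta$ (Theorem 3.2).
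- Without labels, polynomially many rewriting steps recover the probability of any nearly closed, rapidly mixing mode with few slow directions under each fixed prefix (Theorem 3.4).
- Under the low-rank or rewriting conditions, exact KL-regularized steps driven by these estimates approach uniform coverage. We also give a finite-sample label-free sampler and a stationarity bound with no structural residual (Section 4).
- A perfect same-mode judge on independent base-policy rollouts can be exponentially weaker than rewriting (Theorem 5.1).

## 2 RELATED WORK

**Coverage of correct modes.** Lochab et al. (2026) target the uniform law on correct responses, which weights a mode by its number of phrasings. Inverse probability scaling estimates outcome probabilities from group frequencies (Sinha et al., 2026). Semantic entropy likewise rests on clustering samples (Kuhn et al., 2023). The closest method is MIPS (Sandhu et al., 2026), which addresses large outcome spaces through the identity $q=\pi/\rho$. It observes the outcomes and learns a model of $\rho$, so its accuracy depends on that model's fit. We learn no auxiliary model and prove finite-sample error bounds.

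**Counting by conditioning.** Writing a probability as a product of estimated conditionals is the idea of Jerrum et al. (1986) and Chib (1995). Their methods need a sampler for each conditioned law. In Theorem 3.4 the conditioned chains may be disconnected. Koehler et al. (2024) use a bounded number of slow eigenvalues to sample from data-based initializations. Lee & Santana-Gijzen (2024) analyze sequential Monte Carlo through local mixing. Karan & Du (2026) apply Metropolis–Hastings resampling to reasoning traces.

**Particle filters and low rank.** The bootstrap filter is due to Gordon et al. (1993). Its unbiasedness and the change of measure we use are standard (Del Moral, 2004; Andrieu et al., 2010). Cérou et al. (2011) obtain variance linear in the horizon under a mixing condition. We instead average over the observed sequence and bound the error by a Shtarkov (1987) sum. Tracking filter errors in KL divergence goes back to Boyen & Koller (1998). We use barycentric spanners (Awerbuch & Kleinberg, 2008), which Liu & Moitra (2024) applied to low-rank language models.

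## 3 COMPUTING MODE PROBABILITIES

Fix a prompt, a policy $\pi$ on a finite set of responses, and a verifier $R\in\{0,1\}$ that is constant on modes. Let $\Omega$ be the set of correct responses of positive probability. It is partitioned into modes $\Omega_1,\dots,\Omega_K$, with $K\ge1$. Write
$$q(m)=\pi(\Omega_m),\qquad \rho_m=\pi(\cdot\mid\Omega_m),\qquad \rho(y)=\rho_{m(y)}(y).$$
The coverage target is $\pi^*(y)=\rho(y)/K$ on $\Omega$. Its mode law $q^*$ is uniform, and it keeps the policy's phrasing within each mode.

Let $\Lambda\ge1$ satisfy $\pi(y)\ge e^{-\Lambda}$ on $\Omega$. If token surprisal is bounded, as in Anonymous (n.d., Assumption A.11), then $\Lambda$ is linear in the response length. Both $K$ and $1/q(m)$ may be as large as $e^{\Lambda}$.

### 3.1 THE SURVIVAL ESTIMATOR

Let $X_1,\dots,X_H$ be a finite Markov chain, possibly time-inhomogeneous, that emits symbols $Z_j=c_j(X_j)$. Let $P$ be the law of $Z=(Z_1,\dots,Z_H)$. The *survival estimator* with $n$ particles and target $z$ is the following bootstrap filter.

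1. Stage 1 consists of $n$ independent copies of $X_1$.
2. Let $S_j$ be the multiset of stage-$j$ particles that emit $z_j$. If it is empty, return $L(z)=0$.
3. To form stage $j+1$, repeat $n$ times independently: choose a uniform member of $S_j$ and advance it one step.
4. Return $L(z)=\prod_{j=1}^H |S_j|/n$.

For a prefix $u=z_{<j}$ of positive probability, define the matrix
$$\Gamma_u(x,w)=\Pr(Z_{\ge j}=w\mid X_j=x).$$
Its rows are the values that $X_j$ can take when $Z_{<j}=u$. The *width* of the process is
$$\max_u\ \sum_w\max_x\Gamma_u(x,w).\tag{2}$$
It measures how many distinguishable futures remain once the past symbols are known.

**Theorem 3.1 (Survival estimates without forgetting).** *For every $z$, $\mathbb E L(z)=P(z)$. If the width is at most $\kappa$, then*
$$\sum_z\mathbb E\,|L(z)-P(z)|\le\sqrt{2\kappa H/n}.\tag{3}$$

The left side is the mean relative error at a target drawn from $P$. The bound involves neither a mixing rate nor the size of the probabilities being estimated.

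### 3.2 MODES COMPARED STEP BY STEP

Suppose a response consists of $H$ reasoning steps. Step $j$ has a meaning $c_j(y_{\le j})$, and the mode is the sequence of meanings. We may sample a next step from any history. An exact *step judge* takes two histories whose earlier steps agree in meaning and says whether their last steps also agree.

Take $X_j=Y_{\le j}$, and call (2) the width of the policy. Past phrasing may influence future phrasing arbitrarily. Only its influence on future *meaning*, together with the choice of the current meaning, is counted.

We say the policy has *approximate rank* at most $\kappa$ if each $\Gamma_u$ satisfies $G\le\Gamma_u\le cG$ entrywise, for some nonnegative $G$ and $c\ge1$ with $c\cdot\operatorname{rank}G\le\kappa$. This implies width at most $\kappa$ (Lemma A.1). For example, if steps have $b$ possible meanings and later meanings depend on the past through a hidden state with $S$ values, then $\kappa=bS$ suffices.

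**Theorem 3.2 (Optimal estimation with a step judge).** *Let $0<\delta<1$.*

*(i) Suppose the width is at most $\kappa$. Given $Y\sim\pi$, let $\hat q=L(m(Y))$ with $n=\lceil2\kappa H/\delta^2\rceil$. This uses at most $Hn$ sampled steps and judgments, and*
$$\mathbb E[\hat q\mid Y]=q(m(Y)),\qquad \mathbb E\left|\frac{\hat q}{q(m(Y))}-1\right|\le\delta .$$

*(ii) Let $\kappa\ge128$ be an integer and $\delta\le10^{-6}$. Suppose an algorithm sees only $Y$, sampled steps and judgments, and achieves $\mathbb E\min\{1,|\hat q/q(m(Y))-1|\}\le\delta$ on every policy of width at most $\kappa$. Then it needs more than $10^{-6}\kappa H^2/\delta^2$ sampled steps in the worst case.*

Here $q$ denotes the law of all modes, correct or not. The lower bound already holds when every mode has a single phrasing. At a given width, hidden phrasing therefore costs only a constant factor.

### 3.3 LATENT MODES WITHOUT LABELS

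Now let responses lie in $V^H$ for a vocabulary $V$, padded if necessary, and suppose there is no judge. A *rewriter* is a family of Markov kernels $P_1,\dots,P_H$ on $\Omega$. Each is reversible with respect to $\pi$ and stays put with probability at least $1/2$. The kernel $P_j$ never changes the first $j-1$ tokens.

The policy and verifier already supply one. With probability $1/2$, do nothing. Otherwise choose a window within positions $j,\dots,H$, independently of the response, and write $y=(a,w,b)$ with $w$ the window. Draw $w'\sim\pi(\cdot\mid a)$ and accept $(a,w',b)$ with the Metropolis–Hastings probability
$$R(a,w',b)\,\min\left\{1,\frac{\pi(b\mid a,w')}{\pi(b\mid a,w)}\right\}.$$

For $A\subseteq\Omega$, let $P_j^A$ be the kernel on $A$ that refuses moves out of $A$. Fix $\tau\ge1$. An eigenvalue is *slow* if it exceeds $1-1/\tau$. Eigenvalues are counted with multiplicity.

**Definition 3.3 (Connected and regular modes).** A mode $A=\Omega_m$ is *connected* if $P_1^A$ has exactly one slow eigenvalue. It is *$(k,\beta)$-regular*, for $k\ge1$, if both of the following hold.

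- For each $j\ge2$ and $u\in V^{j-1}$, the restriction of $P_j$ to $\{y\in A:y_{<j}=u\}$ has at most $k$ slow eigenvalues.
- For each $j$, one step of $P_j$ from $Y\sim\rho_m$ leaves $A$ with probability at most $\beta$.

For example, let the modes be product distributions with arbitrary priors, whose supports are at Hamming distance at least two. Lazy single-token Gibbs updates give $\tau=2H$, $k=1$ and $\beta=0$.

Allowing $k>1$ matters because a fixed prefix can disconnect a mode. The set $\{000,100,101,111,011\}$ is connected under single-token changes, but its two responses that begin with $0$ are not.

Given $y\in\Omega$, apply the survival estimator with target $y$ to the chain
$$X_0=y,\qquad X_j\sim P_j^{\,s}(X_{j-1},\cdot),\qquad c_j(x)=x_j.\tag{4}$$
Write $L(y)$ for the result, and set $\hat q=\pi(y)/L(y)$, with $\hat q=\infty$ if $L(y)=0$. Use
$$n=\left\lceil\frac{36k|V|H}{\delta^2}\right\rceil,\qquad s=\left\lceil\tau\left(2\Lambda+\log\frac{2n}\delta\right)\right\rceil .$$
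The number of rewriting steps is at most
$$B=Hns=\tilde O\left(\tau\Lambda k|V|H^2/\delta^2\right).$$

**Theorem 3.4 (Label-free recovery of mode probabilities).** *Let $0<\delta<1$.*

*(i) If mode $m$ is connected and $(k,\beta)$-regular, then, with no assumption on the other modes,*
$$\mathbb E_{Y\sim\rho_m}\min\left\{1,\left|\frac{q(m)}{\hat q}-1\right|\right\}\le\delta+B\beta .$$

*(ii) If all modes are connected, then $\sum_{y\in\Omega}\mathbb E L(y)\le K+\delta$.*

*(iii) If all modes are connected and all but at most $\delta K$ are $(k,\delta/B)$-regular, then*
$$\sum_{y\in\Omega}\mathbb E\left|\frac{L(y)}K-\pi^*(y)\right|\le7\delta.\tag{5}$$

Part (ii) protects the correction from exploitation. An irregular mode may hold almost all of the prior mass and be estimated badly, yet it cannot inflate the total weight. This is why (5) contains no ratio of priors.

## 4 PRIOR CORRECTION WITH ESTIMATED MODE PROBABILITIES

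### 4.1 CONVERGENCE TO UNIFORM COVERAGE

We first use the idealization under which prior locking was proved. Given a signal $g_t$ on responses, the exact KL-regularized step is
$$\pi_{t+1}(y)\propto\pi_t(y)\exp(\eta g_t(y)).\tag{6}$$
In this subsection, $\Lambda$ and $\pi^*$ refer to the base policy $\pi_0$.

Theorem 3.2 gives accuracy only on modes that the current policy visits, whereas coverage concerns the modes it neglects. Unbiasedness closes this gap. For convex $\phi$, noise can only raise a mode's expected signal.

**Theorem 4.1 (Coverage with a step judge).** *Suppose $\pi_0$ has approximate rank at most $\kappa$. Let $\hat q_t(y)$ be the estimate of Theorem 3.2(i) under $\pi_t$. Run (6) with*
$$g_t(y)=R(y)\,\mathbb E\,\phi(\hat q_t(y)),\qquad \phi(u)=\log\frac2{u+e^{-\Lambda}},\qquad \eta=\sqrt{\frac2{\Lambda T}}.$$
*Then*
$$\frac1T\sum_{t=0}^{T-1}\mathrm{TV}(\pi_t,\pi^*)^2\le3\sqrt{\Lambda^3/T}+8\Lambda\delta .$$

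The rank condition is imposed only on the base policy. The number of steps and the cost of each estimate are polynomial even when the priors differ by exponential factors.

Without labels, it suffices to score each response once, under the base policy.

**Theorem 4.2 (Coverage without labels).** *Suppose $\pi_0$ satisfies the hypotheses of Theorem 3.4(iii). Draw $L(y)$ once for each $y\in\Omega$, and set $L=0$ elsewhere. Let $\phi:(0,\infty)\to(0,\infty)$ be continuously differentiable with $\phi'<0$. Suppose*
$$0<a_t\le a_{\max},\qquad \sum_ta_t=\infty,\qquad 0<\eta\, a_{\max}\sup_u\{-u\phi'(u)\}<1.$$
*Run (6) with $g_t(y)=a_t\phi(\pi_t(y)/L(y))$ where $L(y)>0$, and $g_t(y)=0$ elsewhere. Then $\pi_t$ converges to a limit $\pi_\infty$ with $\mathbb E\,\mathrm{TV}(\pi_\infty,\pi^*)\le7\delta$.*

This is a response-level counterpart of the oracle convergence theorem of Anonymous (n.d., Theorem 3.3). It includes their bounded arctangent correction, and estimation errors do not accumulate over training.

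### 4.2 FINITE-SAMPLE GUARANTEES

The next two results use no exact policy update. Define the *imbalance* $C=1/(K\min_{m\le K}q(m))$.

**Corollary 4.3 (A label-free sampler).** *Assume the hypotheses of Theorem 3.4(iii), with $\delta\le1/14$, and let $0<\lambda\le\min_{m\le K}q(m)$. Draw rollouts, accepting each correct one with probability $\min\{1,\lambda/\hat q\}$. The first accepted response has law within total variation $7\delta$ of $\pi^*$. The expected number of rollouts is at most $2/(\lambda K)$, and each uses at most $B$ rewriting steps.*

At the largest admissible $\lambda$ this is $2C$ rollouts, whatever the number of modes.

For a differentiable policy $\pi_\theta$ with fixed support and fixed modes, the oracle objective is
$$F_\phi(\theta)=\sum_{m\le K}\int_0^{q_\theta(m)}\phi(u)\,du.$$
Consider the update
$$\theta_{t+1}=\theta_t+\alpha R(Y_t)\,\phi(\hat q_t)\,\nabla\log\pi_{\theta_t}(Y_t),\qquad Y_t\sim\pi_{\theta_t},$$
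where $\hat q_t$ is computed under the current policy.

**Corollary 4.4 (Stationarity without a structural residual).** *Let $\phi$ be decreasing and continuously differentiable, with $0\le\phi\le D$ and $|u\phi'(u)|\le D$, extended to $0$ and $\infty$ by limits. Suppose $F_\phi$ is $L_F$-smooth and $\mathbb E_{\pi_\theta}\|\nabla\log\pi_\theta\|^2\le G^2$. Suppose also that one of the following holds at every iterate, and use the corresponding estimator:*

- *the width is at most $\kappa$;*
- *all correct modes are connected and $(k,\delta/B)$-regular, with common $\tau$ and $\Lambda$.*

*Then*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F_\phi(\theta_t)\|^2\le\frac{2D}{\alpha T}+D^2G^2(L_F\alpha+4\delta).$$

Taking $\alpha=\delta=T^{-1/2}$ gives $O(T^{-1/2})$. The corresponding bound of Anonymous (n.d., Corollary 4.3) has a response-to-mode term that need not vanish. We remove it at the price of polynomial work per rollout.

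## 5 LOWER BOUNDS

In the instances below, the policy is uniform on $\{0,1\}^H$ and known to the algorithm. Likelihoods therefore carry no information. All modes are connected and have $\beta=0$.

**Theorem 5.1 (Independent rollouts, and the cost of imbalance).** *Let $i\ge2$ be an integer, $\gamma=2^{-i}$ and $H\ge3i+2$. There is a family of verifiers with $2/\gamma\le C\le4/\gamma$, on which single-token resampling has $\tau=H$ and $k=1$, with the following properties.*

*(i) Suppose an algorithm sees only $N$ independent rollouts, their rewards, and which correct ones share a mode. On some instance, the total variation distance from its output law to $\pi^*$ is at least*
$$1-2\gamma-4N^2\gamma^{-2}2^{-H}.$$

*(ii) Any algorithm within total variation $1/2$ of $\pi^*$ on every instance needs at least $C/8-2$ verifier or rewriter calls in the worst case.*

For fixed $\gamma$, Corollary 4.3 solves these instances with $\mathrm{poly}(H,1/\delta)$ calls to the policy and verifier alone. Part (i) is thus an exponential separation. Part (ii) shows that linear dependence on $C$ is necessary.

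**Theorem 5.2 (The prefix condition is needed).** *Let $k$ be a power of two with $64\le k\le2^{H/2}$. There is a family with $\tau=2$, $C\le8$ and all modes $(k,0)$-regular on which sampling within total variation $1/2$ of $\pi^*$ requires $\Omega(\sqrt k)$ calls. This holds even with a perfect same-mode judge and exact samples from the mode of any given response.*

## 6 CONCLUSION AND DISCUSSION

Prior correction needs the probability of a mode, and obtaining it does not require the mode to recur among independent rollouts. Under bounded width with a step judge, or the rewriting conditions without one, it can be assembled from survival frequencies at polynomial cost. This carries the oracle coverage guarantee over to computable response-level signals, under the hypotheses of Section 4. Appendix A contains the proofs, and Appendix B states the limitations.

## A PROOFS OF MAIN THEORETICAL RESULTS

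### A.1 PROOF OF THEOREM 3.1

**Unbiasedness.** Define the random measure
$$\xi_j=\Big(\prod_{i<j}\frac{|S_i|}n\Big)\frac1n\sum_{x\in S_j}\delta_x,$$
with $\xi_j=0$ after extinction. Given the past, the mean of $\xi_{j+1}$ is $\xi_j$ advanced one step and restricted to $\{c_{j+1}=z_{j+1}\}$. By induction, $\mathbb E\xi_j(x)=\Pr(X_j=x,\ Z_{\le j}=z_{\le j})$. The total mass of $\xi_H$ is $L(z)$, so $\mathbb EL(z)=P(z)$.

**The free run.** Let $\mathbb P$ be the joint law of a target $Z\sim P$ and the run aimed at it. Let $\mathbb Q$ be the law of a run with no target: once stage $j$ is drawn, $Z_j$ is set to the symbol of a uniformly chosen particle.

Under $\mathbb Q$, each stage-$j$ particle has an ancestral path of positive probability that emits $Z_{<j}$. It therefore indexes a row of $\Gamma_{Z_{<j}}$, and $P(Z)>0$. In particular, all divergences below are finite.

Given the earlier particles and symbols, stage $j$ is drawn by the same rule in both experiments. The free run then selects $z_j$ with probability $|S_j|/n$. Hence
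$$\frac{d\mathbb Q}{d\mathbb P}=\frac{L(Z)}{P(Z)}.\tag{7}$$
This remains true if a run also records the randomness used to advance its particles.

**One stage.** Work under $\mathbb Q$ and write $\Gamma=\Gamma_{Z_{<j}}$. Let $\lambda_j$ be the conditional law of a stage-$j$ particle given the past, and $\hat\lambda_j$ the empirical law of that stage. Let $\gamma_j$ be the conditional law, under $P$, of the remaining symbols given $Z_{<j}$. Put
$$D_j=\mathrm{KL}(\lambda_j\Gamma\,\|\,\gamma_j).$$
Then $D_1=0$, and we set $D_{H+1}=0$.

Let $\hat p_j$ and $p_j$ be the first-symbol marginals of $\hat\lambda_j\Gamma$ and $\gamma_j$. Conditioned on the first symbol being $Z_j$, these two laws become $\lambda_{j+1}\Gamma_{Z_{\le j}}$ and $\gamma_{j+1}$. Since the free run draws $Z_j$ from $\hat p_j$, the chain rule gives
$$\mathbb E\,\mathrm{KL}(\hat p_j\|p_j)+\mathbb ED_{j+1}=\mathbb E\,\mathrm{KL}(\hat\lambda_j\Gamma\|\gamma_j)=\mathbb ED_j+\mathbb E\,\mathrm{KL}(\hat\lambda_j\Gamma\|\lambda_j\Gamma).\tag{8}$$
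The second equality uses $\mathbb E[\hat\lambda_j\mid\text{past}]=\lambda_j$.

KL divergence is at most $\chi^2$ divergence, and the particles are conditionally independent. Given the past, the last term of (8) is therefore at most
$$\frac1n\sum_{w:\,\lambda_j\Gamma(w)>0}\frac{\sum_x\lambda_j(x)\Gamma(x,w)^2}{\sum_x\lambda_j(x)\Gamma(x,w)}\le\frac1n\sum_w\max_x\Gamma(x,w)\le\frac\kappa n .$$

**Completion of the proof.** By (7) and the telescoping sum of (8),
$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\sum_{j=1}^H\mathbb E_{\mathbb Q}\,\mathrm{KL}(\hat p_j\|p_j)\le\frac{\kappa H}n .$$
By (7) again, the left side of (3) equals $\|\mathbb Q-\mathbb P\|_1$. Pinsker's inequality finishes the proof. $\square$

### A.2 PROOF OF THEOREM 3.2

We first record the link between rank and width.

**Lemma A.1 (Rank bounds width).** *A finite matrix $G$ of rank $r$ has rows $x_1,\dots,x_r$ such that $|G(x,w)|\le\sum_i|G(x_i,w)|$ for all $x,w$. Consequently, approximate rank at most $\kappa$ implies width at most $\kappa$.*

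*Proof.* In coordinates on the row space, choose $r$ rows of largest absolute determinant. By Cramer's rule, every row is a combination of them with coefficients in $[-1,1]$. If $0\le G\le\Gamma\le cG$, then $\max_x\Gamma(x,w)\le c\sum_i\Gamma(x_i,w)$. Summing over $w$ gives $cr$. $\square$

Part (i) of the theorem is Theorem 3.1 with $P=q$. We prove part (ii).

**A random policy.** Let each step be one of $\kappa$ symbols and be its own meaning. The width is then $\kappa$, and judgments add no information. At each history, draw the next-step law independently and uniformly from the simplex.

Given $Y$, the probabilities $p_j=\pi(Y_j\mid Y_{<j})$ are independent $\mathrm{Beta}(2,\kappa-1)$ variables, and $q(m(Y))=\prod_jp_j$. Attach to each history an infinite tape of independent next steps, which the algorithm reads in order.

Suppose it reads at most $N\le c\kappa H^2/\delta^2$ entries, where $c=10^{-6}$. Say it reads $N_j$ entries at $Y_{<j}$, of which $h_j$ equal $Y_j$. The likelihood factorizes over histories even under adaptive sampling. Given the transcript, the $p_j$ are thus independent $\mathrm{Beta}(a_j,b_j)$ variables, with
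$$a_j=2+h_j,\qquad a_j+b_j=\kappa+1+N_j.$$

**Many positions remain uncertain.** Along tape $j$, the posterior mean of $p_j$ is a nonnegative martingale started at $2/(\kappa+1)$. By the maximal inequality, it ever exceeds $64/(\kappa+1)$ with probability at most $1/32$. By Markov's inequality, with probability at least $7/8$ this happens on at most $H/4$ tapes.

At most $H/4$ positions have $N_j>4N/H$. On the event above, at least $H/2$ positions therefore satisfy
$$\frac{a_j}{a_j+b_j}\le\frac12,\qquad a_j\le64\left(1+\frac{4N}{\kappa H}\right)\le\frac{320cH}{\delta^2}.$$
The last step uses $\delta^2\le cH$.

**Anticoncentration.** For positive integers $a,b$, the variable $-\log\mathrm{Beta}(a,b)$ is a sum of independent exponentials with rates $a,\dots,a+b-1$. Its variance is at least $1/a-1/(a+b)$. On the same event, the posterior of $\log q$ is thus log-concave, with variance
$$\sigma^2\ge\frac H2\cdot\frac{\delta^2}{640cH}=\frac{\delta^2}{1280c}.$$

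A log-concave density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$ (Lovász & Vempala, 2007, Lemma 5.5). The event $|\hat q/q-1|\le2\delta$ confines $\log q$ to an interval of length at most $6\delta$. Its overall probability is at most
$$\tfrac18+6\sqrt{1280c}<\tfrac38.$$
The assumed accuracy and Markov's inequality make this probability at least $1/2$, a contradiction. $\square$

### A.3 PROOF OF THEOREM 3.4

Set $\zeta=e^{2\Lambda-s/\tau}$, so that $\zeta\le\delta/(2n)\le1/2$. Note that $|\Omega|\le e^\Lambda$. All restricted kernels are reversible and have spectrum in $[0,1]$.

**Lemma A.2 (Few slow eigenvalues).** *Let $U$ be a restricted kernel on $A\subseteq\Omega$ with at most $k$ slow eigenvalues. Then*
$$\sum_{x'}\max_xU^s(x,x')\le2k.$$
*If $k=1$, then also $\mathrm{TV}(U^s(x,\cdot),\pi(\cdot\mid A))\le\zeta$ for every $x\in A$.*

*Proof.* Split the spectral decomposition as $U^s=G+E$, where $G$ is the slow part and has rank at most $k$. Symmetrizing $U$ shows that
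$$|E(x,x')|\le\sqrt{\pi(x')/\pi(x)}\;e^{-s/\tau}\le\zeta/|A|.$$
Lemma A.1 gives at most $k$ rows $x_i$ such that
$$U^s(x,x')\le\sum_iU^s(x_i,x')+(k+1)\zeta/|A|.$$
Maximizing over $x$ and summing over $x'$ gives at most $k+(k+1)\zeta\le2k$. If $k=1$, every row of $G$ equals $\pi(\cdot\mid A)$, which proves the second claim. $\square$

**Proof of (i).** Let $A=\Omega_m$ and $Y\sim\rho_m$. The error to be bounded is
$$\varepsilon=\min\{1,|L(Y)/\rho_m(Y)-1|\}.$$
We make two changes to the run.

First, refuse every move out of $A$ and raise a flag when one is attempted. The confined and actual runs can be coupled to agree until a flag is raised. Each stage-1 trajectory starts from $Y\sim\rho_m$ and is stationary. A flag in stage 1 therefore has probability at most $ns\beta$.

Second, replace the stage-1 particles by $n$ independent draws from $\rho_m$, independent of $Y$. By Lemma A.2 and connectedness, this costs at most $n\zeta\le\delta/2$ in total variation.

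Call the resulting law $\mathbb P$, and let $F$ be the event of a flag after stage 1. Then
$$\mathbb E\,\varepsilon\le ns\beta+\delta/2+\mathbb E_{\mathbb P}\,\varepsilon+\mathbb P(F).\tag{9}$$

Consider the chain with $X_1\sim\rho_m$ and kernels $M_j=(P_j^A)^s$ for $j\ge2$. Token $j$ never changes after stage $j$, so its symbol sequence is $Z=X_H$. Each $M_j$ preserves $\rho_m$, so $Z\sim\rho_m$. Thus $\mathbb P$ is exactly the targeted experiment of Section A.1 for this chain.

We bound its width. For $j<H$ and a prefix $u$ of length $j-1$, the matrix $\Gamma_u$ is $M_{j+1}$ followed by a stochastic matrix. Hence
$$\sum_w\max_x\Gamma_u(x,w)\le\sum_{x'}\ \max_{x\in A:\,x_{<j}=u}M_{j+1}(x,x')\le2k|V|.$$
The last step applies Lemma A.2 to each of the at most $|V|$ blocks determined by token $j$. For $j=H$ the sum is at most $|V|$.

Let $\mathbb Q$ be the free run. Theorem 3.1 and (7) now give
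$$\mathbb E_{\mathbb P}\,\varepsilon\le\|\mathbb Q-\mathbb P\|_1\le\sqrt{4k|V|H/n}\le\delta/3 .$$

Under $\mathbb Q$, choosing $Z_j$ and then a uniform member of $S_j$ amounts to choosing a uniform stage-$j$ particle. By induction, every particle has marginal law $\rho_m$ before every rewriting step. Therefore $\mathbb Q(F)\le(H-1)ns\beta$, and
$$\mathbb P(F)\le(H-1)ns\beta+\delta/6.$$
Substituting into (9) gives $\mathbb E\,\varepsilon\le\delta+B\beta$.

**Proof of (ii).** In the actual chain (4) we again have $Z=X_H$. Unbiasedness identifies $\mathbb EL(y)$ with a return probability:
$$\mathbb EL(y)=(P_1^sW)(y,y),\qquad W=P_2^s\cdots P_H^s .$$
On $L^2(\Omega,\pi)$, the operator $P_1^s$ is positive semidefinite and $\|W\|\le1$. Taking the trace in an orthonormal eigenbasis of $P_1$ gives
$$\sum_y\mathbb EL(y)=\operatorname{tr}(P_1^sW)\le\operatorname{tr}P_1^s .$$

Let $\tilde P=\bigoplus_mP_1^{\Omega_m}$. Its Dirichlet form is that of $P_1$ with the nonnegative cross-mode terms removed, so $P_1\preceq\tilde P$. By the min–max principle, each ordered eigenvalue of $P_1$ is at most the corresponding one of $\tilde P$. The latter has exactly $K$ slow eigenvalues. Hence
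$$\operatorname{tr}P_1^s\le K+|\Omega|e^{-s/\tau}\le K+\delta.$$

**Proof of (iii).** Use the identity $|L-\rho|=(L-\rho)+2(\rho-L)_+$. By (ii), the first term has expected sum at most $\delta$. The expected sum of $(\rho-L)_+$ over a mode is at most $2\delta$ if the mode is regular, by (i), and at most $1$ otherwise. Thus
$$\sum_y\mathbb E|L(y)-\rho(y)|\le\delta+2(2\delta K+\delta K)\le7\delta K.\qquad\square$$

### A.4 PROOF OF THEOREM 4.1

**The rank condition persists.** The law of $\hat q_t(y)$ depends only on $m(y)$. By induction, $\pi_t$ is $\pi_0$ times a positive function of the mode. Such a reweighting multiplies each $\Gamma_u$ on both sides by positive diagonal matrices, which preserves approximate rank. Theorem 3.2(i) therefore applies at every $t$.

Within-mode laws are unchanged, so $\mathrm{TV}(\pi_t,\pi^*)=\mathrm{TV}(q_t,q^*)$.

**The estimated signal.** On $[0,1]$, the function $\phi$ is convex with values in $[0,2\Lambda]$. Jensen's inequality gives $g_t(m)\ge\phi(q_t(m))$ for every correct mode.

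In the other direction,
$$\phi(\hat q)-\phi(q)\le4\Lambda\,|\hat q/q-1|.$$
Indeed, the left side is at most $2|\hat q/q-1|$ when $\hat q\ge q/2$, and at most $2\Lambda$ otherwise. Apply the first bound under $q^*$ and the second under $q_t$:
$$\langle g_t,q^*-q_t\rangle\ge\sum_{m\le K}\phi(q_t(m))\left(\frac1K-q_t(m)\right)-4\Lambda\delta.\tag{10}$$

**Distance from the target.** Put $A_m=q_t(m)+e^{-\Lambda}$, $A^*=1/K+e^{-\Lambda}$ and $d=\sum_{m\le K}|A_m-A^*|$. Subtracting $\phi(1/K)\ge0$ from each $\phi(q_t(m))$ cannot increase the sum in (10), because $\sum_{m\le K}q_t(m)\le1$. That sum is therefore at least
$$\sum_{m\le K}(A_m-A^*)\log\frac{A_m}{A^*}\ge\sum_{m\le K}\frac{2(A_m-A^*)^2}{A_m+A^*}\ge\frac{d^2}2 .$$
The last step uses Cauchy–Schwarz and $Ke^{-\Lambda}\le1$. The incorrect mass is at most $d$, so $\mathrm{TV}(q_t,q^*)\le d$.

**Telescoping.** As in the standard analysis of exponential weights, Hoeffding's lemma gives
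$$\mathrm{KL}(q^*\|q_t)-\mathrm{KL}(q^*\|q_{t+1})\ge\eta\langle g_t,q^*-q_t\rangle-\eta^2\Lambda^2/2 .$$
Sum over $t$ and use $\mathrm{KL}(q^*\|q_0)\le\Lambda$. This yields
$$\frac1T\sum_t\mathrm{TV}(q_t,q^*)^2\le\frac{2\Lambda}{\eta T}+\eta\Lambda^2+8\Lambda\delta .$$
For the stated $\eta$, the first two terms sum to $2\sqrt{2\Lambda^3/T}\le3\sqrt{\Lambda^3/T}$. $\square$

### A.5 PROOFS OF THEOREM 4.2 AND COROLLARY 4.3

For a nonzero nonnegative vector $v$ and a probability vector $p$, the triangle inequality gives
$$\mathrm{TV}(v/\|v\|_1,\,p)\le\|v-p\|_1.\tag{11}$$

*Proof of Theorem 4.2.* We adapt the order-preservation argument of Anonymous (n.d., Lemma A.1). Suppose first that $L\not\equiv0$, and put $u_t=\pi_t/L$ on $\{L>0\}$.

The map $u\mapsto ue^{\eta a_t\phi(u)}$ is increasing. A minimizer $y_-$ and a maximizer $y_+$ of $u_0$ therefore remain extreme at all times. The response $y_-$ has the largest signal, so $u_t(y_-)$ is nondecreasing. Also $u_t\le1/\min_{L>0}L$.

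All values of $u_t$ thus stay in a compact interval of $(0,\infty)$. On it, $\phi\ge c_1$ and $-u\phi'(u)\ge c_2$ for some $c_1,c_2>0$. The quantity $d_t=\log(u_t(y_+)/u_t(y_-))$ satisfies
$$0\le d_{t+1}\le(1-\eta a_tc_2)\,d_t,$$
so $d_t\to0$. If $L(y)=0$, the ratio $\pi_t(y)/\pi_t(y_-)$ is multiplied by at most $e^{-\eta a_tc_1}$ at step $t$, and it also tends to zero.

Hence $\pi_\infty=L/\|L\|_1$, and (11) gives $\mathrm{TV}(\pi_\infty,\pi^*)\le\|L/K-\pi^*\|_1$. If $L\equiv0$, the policy never moves and the same inequality holds, since its right side is $1$. Take expectations and apply (5). $\square$

*Proof of Corollary 4.3.* One trial accepts $y\in\Omega$ with probability $\mu(y)=\mathbb E\min\{\pi(y),\lambda L(y)\}$. Since $\lambda\rho(y)\le\pi(y)$,
$$|\mu(y)-\lambda\rho(y)|\le\lambda\,\mathbb E|L(y)-\rho(y)|.$$
By (5), $\|\mu/(\lambda K)-\pi^*\|_1\le7\delta$. Equation (11) gives the accuracy claim. Each trial succeeds with probability at least $(1-7\delta)\lambda K\ge\lambda K/2$. $\square$

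### A.6 PROOF OF COROLLARY 4.4

Condition on $\theta_t$, and write $\psi=\nabla\log\pi_{\theta_t}(Y)$ and $q=q_{\theta_t}(m(Y))$. Differentiation gives $\nabla F_\phi=\mathbb E[R\,\phi(q)\,\psi]$.

Let $\varepsilon=\min\{1,|\log(\hat q/q)|\}$. We have $\min\{1,|\log r|\}\le2\min\{1,|r-1|\}$ for $r\ge0$. Theorem 3.2(i) or Theorem 3.4(i) therefore gives $\mathbb E[R\varepsilon]\le4\delta$.

Also $|\phi(\hat q)-\phi(q)|\le D\varepsilon$ and $\varepsilon^2\le\varepsilon$. By Cauchy–Schwarz, the bias $b_t$ of the update direction satisfies $\|b_t\|^2\le4D^2G^2\delta$. The second moment of that direction is at most $D^2G^2$. Smoothness yields
$$\mathbb E F_\phi(\theta_{t+1})\ge F_\phi(\theta_t)+\frac\alpha2\|\nabla F_\phi(\theta_t)\|^2-\frac\alpha2\|b_t\|^2-\frac{L_F\alpha^2}2D^2G^2 .$$
Take total expectations, sum over $t$, and use $0\le F_\phi\le D$. $\square$

### A.7 PROOF OF THEOREM 5.1

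**Construction.** Put $h=H-2i-2$. Write $y=(a,z,c)$, with $a\in\{0,1\}^{h+1}$, $z\in\{0,1\}^{2i}$ and $c\in\{0,1\}$. The $2^h$ even-parity strings $a$ are *keys*.

Choose a uniformly random set of $\gamma2^h$ keys and call them *split*. Set $\sigma_a=1$ for split keys and $\sigma_a=0$ for the others. Choose independent uniform bits $b_a$. The verifier accepts exactly when $a$ is a key and
$$c=b_a\oplus\sigma_a\operatorname{parity}(z).$$

Let $P_j$ resample a uniform position among $j,\dots,H$ and keep the result if it is correct. Take the modes to be the connected components of $P_1$. An unsplit key gives one mode, a cube in $z$. A split key gives $\gamma^{-2}$ singleton modes.

After fixing any prefix, a mode is a subcube whose nontrivial eigenvalues are at most $1-1/H$. Thus $\tau=H$, $k=1$ and $\beta=0$.

We have $K=2^h(\gamma^{-1}+1-\gamma)$ and $\min_mq(m)=2^{-H}$, so $2/\gamma\le C\le4/\gamma$. The target $\pi^*$ gives split keys mass at least $1-\gamma$.

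**Part (i).** The rollouts are independent of $(\sigma,b)$. Two of them share a key with probability at most $N^22^{-h}$. If none do, the bits $b_a$ make the rewards independent of $\sigma$, and no two rollouts share a mode. The output then has a split key with probability at most $\gamma$.

On some instance, this probability is therefore at most $\gamma+N^22^{-h}$. Substituting $2^{-h}=4\gamma^{-2}2^{-H}$ proves the claim.

**Part (ii).** Each call depends on $(\sigma_a,b_a)$ for at most one key. Fix $b$ and all randomness of the algorithm and rewriter. Follow the execution in which every key behaves as unsplit.

With $N$ calls and one output, this execution involves at most $N+1$ keys. One of them is split with probability at most $(N+1)\gamma$. Otherwise it coincides with the real execution. Some instance thus has total variation at least $1-(N+2)\gamma$, which forces $N\ge1/(2\gamma)-2\ge C/8-2$. $\square$

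### A.8 PROOF OF THEOREM 5.2

**Construction.** Let every response be correct. Partition a set of $2^H$ points into small cells of size $k/64$, covering one eighth of the points, and large cells of size $k$. Transfer the partition to responses by a uniformly random bijection.

Small cells make up a fraction $64/71>0.9$ of the modes, and $C\le8$. Let $P_1$ be lazy uniform resampling within the mode, and let $P_j$ be the identity for $j\ge2$. Every mode is connected with $\tau=2$ and is $(k,0)$-regular.

**Coupling.** Reveal the bijection only as responses are touched. With $N$ calls and one output, at most $J=3N+1$ responses are touched. Compare this with an ideal experiment that follows two rules.

- A new response named by the algorithm receives an independent uniform point and is reported to lie in a new mode.
- A within-mode sample is a uniform untouched response, reported to share the queried mode.

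The experiments can be coupled until a new point falls in a visited cell, or a within-mode sample repeats an assigned point. This has probability at most
$$J^2\left(k2^{-H}+64/k\right)\le65J^2/k .$$

The ideal transcript is independent of the points drawn, so the ideal output lies in a small cell with probability $1/8$. Total variation at most $1/2$ on every instance requires the real probability to exceed $0.4$. Hence $65J^2/k\ge0.275$. Since $N=0$ gives probability exactly $1/8$, we conclude that $N=\Omega(\sqrt k)$. $\square$

## B LIMITATIONS AND FUTURE DIRECTIONS

The width and rewriting conditions have not been tested on language models, and we report no experiments. The step judge is assumed exact. Without a judge, the rewriter determines which differences count as phrasing, so strategies that it readily interchanges form one mode. The algorithms need upper bounds on the structural parameters, and their polynomial cost far exceeds that of an ordinary rollout.

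Theorems 4.1 and 4.2 use exact policy updates. For sampled parametric training we prove only stationarity. The finite-sample coverage result pays for the imbalance $C$, as Theorem 5.1(ii) shows it must.

Theorem 5.1(i) concerns rollouts from the base policy and does not cover adaptive changes of the sampling policy. The optimal dependence on $k$ in the label-free setting remains open between $\sqrt k$ and $k$, up to logarithms.
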